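\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Competing with Stale Information in Queues:\\ Market Shares in a Fluid Model with Customer Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A provider that posts its queue length competes for customers, and it also decides how fresh the posted number is. We ask whether it can win customers by posting information that is true but old. We use a fluid model of $N$ identical infinite-server queues with arrival rate $\lambda$, service rate $\mu$ and multinomial logit choice, in which each queue announces a weighted average of its own past lengths. Suppose that one queue is stale and the others report in real time. Its long-run market share then lies between $1/N$ and $1/2$, and exceeds $1/N$ on every nonconstant periodic solution. A gain is possible exactly when $(N-2)\lambda/\mu>N^2$. For every $N\ge3$, a long constant delay gives a share arbitrarily close to $1/2$ under heavy load, starting from a large backlog. In contrast, a moving average with window $\Delta$ gives at most
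\[
G=\frac{2\mu\Delta}{\log(2e^{\mu\Delta}-1)}<2
\]
times the share of a real-time rival. If all queues use moving averages with windows in $[0,\Delta]$, each keeps a share of at least $1/(GN)$. For every $\Delta$, the constant $G$ is the best one independent of $N$ and $\lambda$ in both bounds.
\end{abstract}

\section{Introduction}

Hospitals advertise emergency room waits in order to attract patients. The advertised number is often not current. It may be published with a lag, or it may be an average over several hours \cite{DYY}. Pender, Rand and Wesson \cite{PRW} built a fluid model for each of these two practices, and found the delays at which two identical queues begin to oscillate. In their models both queues use the same announcement, and the oscillation is something that a manager wants to prevent.

Competing hospitals, however, have different managers, and each chooses its own announcement. This raises a question about the two models of \cite{PRW}. \emph{If one provider's information is older than its rivals', does it lose customers or gain them, and how many?} Equilibrium analysis cannot tell, because every average of a constant is that constant, and so the equilibrium shares are equal. Any transfer of customers is a nonlinear effect of the oscillations.

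Two lines of research come close to this question. The first studies the dynamics caused by old information, as in Mitzenmacher \cite{Mitz}. The models of \cite{PRW} have been developed to give stochastic limit theorems \cite{PRW2}, approximations of the amplitude \cite{NPRW1}, and stability thresholds for velocity information \cite{NPRW2}, random delays \cite{NP} and asymmetric parameters \cite{DPR}. This work is concerned with the onset and size of oscillations. Abe and Phung-Duc \cite{AP}, who study a related model with action delays, list delays that differ between servers as a topic for future work.

The second line studies information as a competitive tool in Markovian queues. Hassin \cite{Hassin} considers two servers of which only one is observed. Singh, Delasay and Scheller-Wolf \cite{SDS} let two providers compete for market share by deciding whether to announce their delays in real time. They find that for most parameters both do so in equilibrium. In the fluid model we also find no reward for stale information when there are two providers. With three or more there can be a large one. We know of no earlier bounds on long-run shares in the models of \cite{PRW} when the announcements differ.

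The mechanism is simple. After a quiet period, a stale queue continues to look short while it fills, so it receives a rush of customers. It then looks long and is avoided. We show that against real-time rivals the rush always outweighs the lull. How much it does so depends strongly on whether the queue uses a constant delay or a moving average.

\subsection{Main Contributions of Paper}

The first three results concern one stale queue with $N-1$ real-time rivals.
\begin{itemize}
\item For every averaging rule, load and initial condition, the stale queue has a share between $1/N$ and $1/2$. We also bound its share in terms of the mean age of its information. Some rule produces a gain on some solution if and only if $(N-2)\lambda/\mu>N^2$.
\item For a constant delay and $N\ge3$, we compute the heavy-load share of solutions that start from a large backlog. The formula shows that both upper bounds are asymptotically sharp.
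\item For a moving average with any given window, the supremum of the ratio between the stale queue's share and a rival's, over all $N$, $\lambda$ and solutions, is exactly $G$. A gain is possible, for some load and window, if and only if $N\ge6$.
\item If every queue uses a moving average with its own window in $[0,\Delta]$, then every queue has a share of at least $1/(GN)$. The constant is again sharp as $N\to\infty$.
\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:model} sets up the model and proves the bounds that hold for all averaging rules. Section \ref{sec:cd} treats the constant delay and Section \ref{sec:ma} the moving average. Section \ref{sec:end} discusses what remains open.

\section{Fluid Model with Competing Announcements}\label{sec:model}

An \emph{announcement rule} is a probability measure $K$ with compact support in $[0,\infty)$. It acts on functions by $Kf(t)=\int f(t-\tau)K(d\tau)$. Real-time reporting is $K=\delta_0$, and the constant delay is $K=\delta_\Delta$. The moving average is
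\[
M_\Delta f(t)=\frac1\Delta\int_{t-\Delta}^t f(\tau)\,d\tau,\qquad M_0f=f .
\]
There are $N\ge2$ queues, and queue $i$ announces $m_i=K_iq_i$. The queue lengths obey
\begin{equation}\label{model}
\dot q_i=\lambda p_i-\mu q_i,\qquad p_i=\frac{e^{-m_i}}{\sum_{j=1}^N e^{-m_j}} .
\end{equation}
The initial functions are continuous and nonnegative on $[-D,0]$, where $[0,D]$ contains the supports of all the rules. The models of \cite{PRW} are the cases $N=2$ with $K_1=K_2=\delta_\Delta$ and with $K_1=K_2=M_\Delta$.

\emph{From now on we choose the unit of time so that $\mu=1$.} To restore $\mu$, replace $\lambda$ by $\lambda/\mu$ and $\Delta$ by $\mu\Delta$.

Solutions exist for all $t\ge0$ and satisfy $0\le q_i\le\max\{q_i(0),\lambda\}$. Hence each $p_i$ stays away from $0$ and $1$. Put $x_i=q_i/\lambda$. For $t>D$,
\begin{equation}\label{xm}
\dot x_i=p_i-x_i,\qquad \dot m_i+m_i=\lambda K_ip_i ,
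\end{equation}
and so $p_i$ has a bounded derivative.

A \emph{share vector} $(s_1,\dots,s_N)$ of a solution is any limit point of $T^{-1}\int_0^Tp(t)\,dt$ as $T\to\infty$. All statements about shares apply to every such limit point. Given one, fix a sequence $T_k\to\infty$ that realizes it. For a bounded continuous function $f$, let $\av f$ be the limit of $T_k^{-1}\int_0^{T_k}f$ along a fixed free ultrafilter. On periodic functions this is the usual mean.

The average $\av\cdot$ is linear, positive and invariant under time shifts, and it satisfies Jensen's inequality. It vanishes on functions that tend to zero and on derivatives of bounded functions. Write $g_\tau(t)=g(t-\tau)$. If $g$ is bounded and uniformly continuous, Riemann sums show that $\av{f\,Kg}=\int\av{fg_\tau}K(d\tau)$. From \eqref{xm} we get
\begin{equation}\label{basic}
\av{x_i}=s_i,\qquad \av{m_i}=\lambda s_i,\qquad \av{p_ix_i}=\av{x_i^2}\ge s_i^2 .
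\end{equation}

Our bounds on how much a queue can gain all come from the next lemma. Its free parameter $\theta$ plays the role of Popov's multiplier in absolute stability theory \cite{Popov}.

\begin{lemma}\label{lem:main}
For all rules $K_1,\dots,K_N$, every solution and every real $\theta$,
\[
\sum_{i=1}^N\av{p_i\,K_i\big(\theta p_i+(1-\theta)x_i\big)}\le\min_j s_j .
\]
\end{lemma}

\begin{proof}
Let $\Phi=-\log\sum_je^{-m_j}$. Then $\Phi=m_j+\log p_j$ for every $j$, and therefore $\Phi=\sum_ip_i(m_i+\log p_i)$. Choose $j$ with the smallest share, so that $s_j\le1/N$. Since $-\sum_ip_i\log p_i\le\log N$,
\[
\sum_i\av{p_im_i}\le\av{m_j}+\av{\log p_j}+\log N\le\lambda s_j+\log(Ns_j)\le\lambda s_j .
\]
Also $\sum_ip_i\dot m_i=\dot\Phi$ has average zero. Finally, \eqref{xm} gives $m_i+\theta\dot m_i=\lambda K_i(\theta p_i+(1-\theta)x_i)$.
\end{proof}

\subsection{One Stale Queue among Real-Time Rivals}

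Suppose that $K_1=K$ and $K_2=\dots=K_N=\delta_0$. We write
\[
n=N-1,\qquad r=\frac\lambda n,\qquad u=p_1,\qquad s=s_1,\qquad R=\frac{ns}{1-s},\qquad y=\log\frac{nu}{1-u}.
\]
Thus $u=e^y/(n+e^y)$, and the equilibrium corresponds to $y=0$. The next lemma shows that each rival has share $(1-s)/n$. So $R$ is the ratio of the stale queue's share to a rival's.

\begin{lemma}\label{lem:red}
For $j\ge2$ we have $p_j-(1-u)/n\to0$. For $t>D$,
\begin{equation}\label{scalar}
\dot y+y=r(1-u-nKu)+h(t),
\end{equation}
where $h(t)\to0$, uniformly over solutions with $q_2(0),\dots,q_N(0)$ in a bounded set. Conversely, every periodic solution of \eqref{scalar} with $h=0$ comes from a periodic solution of \eqref{model}.
\end{lemma}

\begin{proof}
For $j,k\ge2$ we have $(p_j-p_k)(q_j-q_k)\le0$. Hence $|q_j(t)-q_k(t)|\le e^{-t}|q_j(0)-q_k(0)|$, and $\pi_j=p_j/(1-u)$ tends to $1/n$.

Let $z=-\log\big(n^{-1}\sum_{j\ge2}e^{-q_j}\big)$. Then $y=z-m_1$, $\dot z=\sum_{j\ge2}\pi_j\dot q_j$ and $q_j=z-\log(n\pi_j)$. Together with \eqref{xm}, these identities give \eqref{scalar} with
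\[
h=\lambda(1-u)\Big(\sum_{j\ge2}\pi_j^2-\frac1n\Big)+\sum_{j\ge2}\pi_j\log(n\pi_j).
\]

For the converse, let $q_1$ be the periodic solution of $\dot q_1=\lambda u-q_1$, and let $q_j=(\lambda-q_1)/n$ for $j\ge2$. The function $v=q_2-Kq_1-y$ is periodic and satisfies $\dot v=-v$. So $v=0$, which means that $p_1=u$.
\end{proof}

\begin{theorem}\label{thm:general}
Let queue $1$ use any rule $K$, with mean age $\bar\tau=\int\tau K(d\tau)$, and let the others report in real time. For every $\lambda>0$ and every solution,
\[
\frac1N\le s\le\frac12\qquad\text{and}\qquad R\log R\le n\bar\tau .
\]
Moreover, $s>1/N$ whenever $\av{|u-1/N|}>0$. In particular, $s>1/N$ on every nonconstant periodic solution.
\end{theorem}

\begin{proof}
We prove the three bounds in turn.

\paragraph{Stale information never loses.}
Averaging \eqref{scalar} gives $\av y=r(1-Ns)$. We now use $K\log u\le\log Ku$, then $\log v\le v-1$, and then \eqref{scalar}:
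\[
\av y\le\av{\log\frac{nKu}{1-u}}\le\av{\frac{nKu}{1-u}-1}=-\frac1r\av{(\dot y+y)\Big(1+\frac{e^y}n\Big)} .
\]
The terms containing $\dot y$ form a derivative and drop out. The right side is therefore $-\lambda^{-1}\big(N\av y+\av{y(e^y-1)}\big)$. Rearranging,
\[
Ns-1\ge\frac{\av{y(e^y-1)}}{r(\lambda+N)}\ge0 .
\]
Since $y$ is bounded, $y(e^y-1)$ is at least a positive multiple of $(u-1/N)^2$. This gives the strict inequality. A periodic solution with $u\equiv1/N$ has $p_j\equiv1/N$ for all $j$ by Lemma \ref{lem:red}, and so it is constant.

\paragraph{The share is at most one half.}
Lemma \ref{lem:main} with $\theta=1$ gives $\av{uKu}+\av{(1-u)^2}/n\le(1-s)/n$. Equivalently,
\begin{equation}\label{key}
\av{u^2}+n\av{uKu}\le s .
\end{equation}
Since $n\ge1$, the left side is at least $\frac12\int\av{(u+u_\tau)^2}K(d\tau)\ge2s^2$.

\paragraph{The role of the mean age.}
Write $x=x_1$. Lemma \ref{lem:main} with $\theta=0$, together with \eqref{basic}, gives $\av{uKx}\le s(1-s)/n$. By Jensen's inequality with weight $u/s$,
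\begin{equation}\label{age}
\av{u\log Kx}\le s\log\frac{1-s}n .
\end{equation}
For large $t$, the value $x(t)$ lies in a compact subset of $(0,1)$. We have $\frac d{dt}\log x=u/x-1$, so $\av{u/x}=1$. This derivative is at most $u/x-u$, which is a nonnegative function with average $1-s$. Since $0\le u\le1$, it follows that
\[
\av{u(\log x-\log x_\tau)}\le\tau(1-s).
\]
Also $\av{u\log x}=\av{(\dot x+x)\log x}=\av{x\log x}\ge s\log s$. Therefore
\[
\av{u\log Kx}\ge\av{uK\log x}\ge s\log s-\bar\tau(1-s).
\]
Comparison with \eqref{age} gives $s\log R\le\bar\tau(1-s)$, which is the claim.
\end{proof}

\section{Constant Delay Announcements}\label{sec:cd}

By Theorem \ref{thm:general}, a queue with real-time rivals gains as soon as it can sustain an oscillation. We first find the loads at which this is possible. It turns out that if any rule can produce a gain, then a constant delay can.

\begin{theorem}\label{thm:threshold}
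Let queues $2,\dots,N$ report in real time.
\begin{enumerate}
\item[(a)] If $(N-2)\lambda\le N^2$, then $u(t)\to1/N$ for every rule $K$ and every solution.
\item[(b)] If $(N-2)\lambda>N^2$, then for some $\Delta$ the rule $K=\delta_\Delta$ has a periodic solution with $s>1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) uses a comparison with M\"obius functions, a familiar device for scalar delay equations (see \cite{LTT}). Part (b) follows the Hopf calculation of \cite{PRW}.

\paragraph{Bounding the oscillation.}
Let $H(u)=\log\frac{nu}{1-u}+ru$, which is strictly increasing. Let $\alpha=\limsup u-1/N$ and $\beta=1/N-\liminf u$. There are sequences of times tending to infinity along which $\dot y\to0$ and $y$ tends to its upper and lower limit, respectively. Evaluating \eqref{scalar} along them gives
\begin{equation}\label{ab}
H(\tfrac1N+\alpha)-H(\tfrac1N)\le\lambda\beta,\qquad H(\tfrac1N)-H(\tfrac1N-\beta)\le\lambda\alpha .
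\end{equation}
Since $\alpha+\beta\ge0$, either $\alpha=\beta=0$ or both are positive. Suppose that both are positive.

The function $(H')^{-1/2}$ is the composition of $u(1-u)$ with the increasing concave function $v\mapsto\sqrt{v/(1+rv)}$. It is therefore strictly concave, and lies below its tangent at $1/N$. The assumption in (a) says that $H'(1/N)=N^2/n+r\ge\lambda$. So there is a constant $c$ such that, whenever $v\ne0$ and $0<1/N+v<1$,
\[
1+cv>0\qquad\text{and}\qquad H'(\tfrac1N+v)>\frac{\lambda}{(1+cv)^2}.
\]
Integrating and using \eqref{ab} gives $\beta>\alpha/(1+c\alpha)$ and $\alpha>\beta/(1-c\beta)$. These say that $1/\beta-1/\alpha<c$ and $1/\beta-1/\alpha>c$, a contradiction.

\paragraph{Producing an oscillation.}
Take $h=0$ in \eqref{scalar} and rescale time by $\Delta$, so that $\Delta$ enters as a smooth parameter. With $b=\lambda/N^2$, the characteristic function at $y=0$ is
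\begin{equation}\label{char}
\chi(\zeta)=\frac\zeta\Delta+1+b+nb\,\widehat K(\zeta),\qquad \widehat K(\zeta)=e^{-\zeta}.
\end{equation}
We use the Hopf theorem in the following form \cite[Chapter 11]{HVL}. Suppose that $\pm i\omega\ne0$ are simple roots at $\Delta=\Delta_0$, that they cross the imaginary axis with nonzero speed, and that no other integer multiple of $i\omega$ is a root. Then nonconstant periodic solutions exist for some values of $\Delta$ arbitrarily close to $\Delta_0$.

At a simple root, $d\zeta/d\Delta=\zeta/(\Delta^2\chi'(\zeta))$. Simplicity and nonzero speed therefore both follow from
\begin{equation}\label{trans}
\operatorname{Im}\chi'(i\omega)=-nb\,\frac d{d\omega}\operatorname{Re}\widehat K(i\omega)\ne0 .
\end{equation}
In case (b) we have $nb>1+b$. Choose $\omega\in(\pi/2,\pi)$ with $\cos\omega=-(1+b)/(nb)$, and put $\Delta_0=\omega/(nb\sin\omega)$. Then $\chi(i\omega)=0$ and \eqref{trans} holds. Any imaginary root $i\nu$ satisfies $|i\nu/\Delta_0+1+b|=nb$, so $\nu=\pm\omega$. We obtain a nonconstant periodic solution, and Lemma \ref{lem:red} and Theorem \ref{thm:general} complete the proof.
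\end{proof}

\subsection{Market Share under Heavy Load in the Constant Delay Model}

The gain near a Hopf bifurcation is small. To find large gains we let $r\to\infty$ and follow a solution through one rush and one lull. Let $K$ be supported in $[0,\Delta]$, and put
\[
Y=y/r,\qquad \eta=r^{-1/2},\qquad \delta=e^{-\sqrt r}.
\]
Call $t_0$ a \emph{restart time} if $Y(t_0)=-\eta$ and $Y\le-\eta$ on $[t_0-\Delta,t_0]$. Note that $nu\le e^y\le\delta$ whenever $Y\le-\eta$. So at a restart time, queue $1$ has had almost no arrivals for a whole window.

\begin{lemma}\label{lem:start}
Fix the parameters, with $r\ge1$, and fix a bound on $q_2(0),\dots,q_N(0)$. If $q_1(0)$ is large enough, there is a restart time after which \eqref{scalar} holds with $|h|\le1/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:red}, $|h|\le1/2$ after a time $t_1>2\Delta$ that does not depend on $q_1$. For $t\ge\Delta$ we have $m_1(t)\ge q_1(0)e^{-t}$, while the rivals' lengths are bounded independently of $q_1$. So $Y<-\eta$ on $[t_1-\Delta,t_1]$ if $q_1(0)$ is large. For as long as $Y$ stays below $-\eta$, \eqref{scalar} gives $\dot y\ge\sqrt r+r(1-2\delta)-\frac12\ge\frac12$. The first time after $t_1$ at which $Y=-\eta$ is therefore finite, and it is a restart time.
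\end{proof}

We say that these solutions \emph{start from a large backlog}. They include all solutions from a nonempty open set of initial functions.

\begin{theorem}\label{thm:cd}
Fix $N\ge3$ and $\Delta>0$. Let queue $1$ use $\delta_\Delta$ and let the others report in real time. As $\lambda\to\infty$, uniformly over solutions that start from a large backlog,
\[
\boxed{\,s\longrightarrow\frac{\Delta}{\Delta+\log\big(1+(N-1)(e^\Delta-1)\big)}\,}
\]
\end{theorem}

\begin{proof}
Shift time so that $0$ is a restart time after which $|h|\le1/2$. Then
\[
\dot Y=1-Y-u-nu_\Delta+h/r .
\]
All $o(1)$ terms below are uniform in $h$ and in the history before time $0$.

\paragraph{The rush.}
On $[0,\Delta]$ the last two terms have total size at most $\delta+1/r\le\eta/2$, for large $r$. Thus $\dot Y>0$ when $Y=-\eta$, and $\dot Y\le n\delta-\eta/2<0$ when $Y=\eta$. Hence $|Y|\le\eta$ on $[0,\Delta]$. Integrating the equation gives $\int_0^\Delta(1-u)=o(1)$.

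\paragraph{The lull.}
For $t\in[\Delta,2\Delta]$, variation of constants now gives
\[
Y(t)=-(n-1)\big(1-e^{-(t-\Delta)}\big)-\int_\Delta^te^{-(t-\tau)}u(\tau)\,d\tau+o(1).
\]
Since $n\ge2$ and $u\ge0$, there is $\varepsilon=o(1)$ such that $Y<-\eta$ on $[\Delta+\varepsilon,2\Delta]$. Consequently $\int_\Delta^{2\Delta}u=o(1)$, and
\[
1-Y(2\Delta)=L+o(1),\qquad L=1+(n-1)(1-e^{-\Delta})>1 .
\]

\paragraph{The recovery.}
Let $T$ be the first time after $2\Delta$ at which $Y=-\eta$. On $[2\Delta,T)$ both $nu$ and $nu_\Delta$ are at most $\delta$, except on an interval of length $\varepsilon$. So $1-Y(t)=Le^{-(t-2\Delta)}+o(1)$ there, and $T=2\Delta+\log L+o(1)$. In particular $T-\Delta>\Delta+\varepsilon$, so $T$ is again a restart time.

The argument now repeats. Each cycle has length $2\Delta+\log L+o(1)$ and contributes $\Delta+o(1)$ to $\int u$. Since $e^\Delta L=1+n(e^\Delta-1)$, the formula follows.
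\end{proof}

The limit in Theorem \ref{thm:cd} tends to $1/2$ as $\Delta\to\infty$. Hence the bound $s\le1/2$ is sharp for every $N\ge3$: one queue can take almost half of the market, however many rivals it has.

The limiting value of $R$ is $n\Delta/\log(1+n(e^\Delta-1))$. For fixed $\Delta$ and $N\to\infty$, it satisfies $R\log R\sim n\Delta$. So the mean age bound is asymptotically sharp as well. In a large market, no rule with mean age $\Delta$ does better to leading order than a constant delay under heavy load.

\section{Moving Average Announcements}\label{sec:ma}

A moving average starts to reveal a rush as soon as it begins, which limits the gain. Define
\[
T_*=\log(2e^\Delta-1),\qquad\boxed{\,G=\frac{2\Delta}{\log(2e^\Delta-1)}\,}
\]
Since $\Delta<T_*<2\Delta$, we have $1<G<2$. Also $G\to2$ as $\Delta\to\infty$.

\begin{theorem}\label{thm:ma}
Let $K_i=M_{\Delta_i}$ with $0\le\Delta_i\le\Delta$ for every $i$. For every $N\ge2$, every $\lambda>0$ and every solution,
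\begin{equation}\label{guarantee}
\min_js_j\ \ge\ \frac1G\sum_{i=1}^Ns_i^2\ \ge\ \frac1{GN}.
\end{equation}
If queues $2,\dots,N$ report in real time, then in addition $R\le G$.
\end{theorem}

\begin{proof}
Set $\theta=1-(1-e^{-T_*})/T_*$, which lies in $(0,1)$. We claim that for every $i$,
\begin{equation}\label{claim}
\av{p_i\,M_{\Delta_i}\big(\theta p_i+(1-\theta)x_i\big)}\ge s_i^2/G .
\end{equation}
If $\Delta_i=0$, the left side is at least $s_i^2$ by \eqref{basic}. Given \eqref{claim}, Lemma \ref{lem:main} yields \eqref{guarantee}. With real-time rivals it yields $s^2/G+(1-s)^2/n\le(1-s)/n$, which is $R\le G$.

It remains to prove \eqref{claim} for a window $a=\Delta_i>0$. We drop the index $i$. The method is to place a positive definite kernel below the given one, as in the linear programming bounds for energy of Cohn and Kumar \cite{CK}.

\paragraph{Passing to the autocorrelation.}
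The function $C(\tau)=\av{p\,p_\tau}$ is even and nonnegative. Up to a term that tends to zero, $x$ is the convolution of $p$ with $e^{-\tau}\mathbf 1_{\tau>0}$. So the left side of \eqref{claim} equals $a^{-1}\int_0^\infty g(\tau)C(\tau)\,d\tau$, where
\[
g(\tau)=\begin{cases}\theta+(1-\theta)(1-e^{-\tau}),&0\le\tau\le a,\\ (1-\theta)(e^a-1)e^{-\tau},&\tau>a.\end{cases}
\]

\paragraph{Two squares.}
For $T>0$ define
\[
k_T(\tau)=\frac1T\int_{-T}^T\Big(1-\frac{|\sigma|}T\Big)e^{-|\tau-\sigma|}\,d\sigma .
\]
Both $M_Tp$ and $M_Tx$ have average $s$. Expanding their squares gives
\begin{equation}\label{squares}
\frac2T\int_0^T\Big(1-\frac\tau T\Big)C\,d\tau=\av{(M_Tp)^2}\ge s^2,\qquad
\int_0^\infty k_TC\,d\tau=\av{(M_Tx)^2}\ge s^2 .
\end{equation}
The kernel $k_T$ is a convolution of positive definite functions, so it is largest at $0$. Also $e^{-|\tau-\sigma|}\le e^{\sigma-\tau}$. These two facts give
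\begin{equation}\label{kbounds}
k_T(\tau)\le k_T(0)=\frac2T\Big(1-\frac{1-e^{-T}}T\Big),\qquad k_T(\tau)\le\kappa_Te^{-\tau},
\end{equation}
where $\kappa_T=(e^T-1)(1-e^{-T})/T^2$.

\paragraph{Fitting the squares below $g$.}
Put
\[
B=\frac{(1-\theta)(e^a-1)}{\kappa_T},\qquad A=\theta-Bk_T(0).
\]
Then $A$ is continuous in $T$ and tends to $\theta>0$ as $T\to\infty$. Choose the smallest $T\ge a$ for which $A\ge0$. Thus either $T=a$ or $A=0$. We then have
\[
A(1-\tau/T)_++Bk_T(\tau)\le g(\tau)\qquad\text{for all }\tau\ge0 .
\]
Indeed, for $\tau\le a$ the left side is at most $\theta$. For $\tau>a$ its first term vanishes, and its second is at most $g(\tau)$ by \eqref{kbounds}. Since $C\ge0$, \eqref{squares} gives
\[
\frac1a\int_0^\infty gC\,d\tau\ \ge\ \frac{s^2}a\Big(\frac{AT}2+B\Big)=s^2F(a,T),
\]
where
\[
F(a,T)=\frac{\theta T}{2a}+(1-\theta)\frac{\psi(T)}{\psi(a)},\qquad\psi(v)=\frac v{e^v-1}.
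\]

\paragraph{Minimizing $F$.}
The function $\psi$ is log-concave, because $1/\psi(v)=\int_0^1e^{v\sigma}d\sigma$. Hence $F(a,a+d)$ is nonincreasing in $a$ for each $d\ge0$. This gives $F(a,T)\ge F(\Delta,\Delta+T-a)$.

The function $\psi(v)=\frac v2\coth\frac v2-\frac v2$ is also convex, so $F(\Delta,\cdot)$ is convex. Using $e^{T_*}-1=2(e^\Delta-1)$, we find
\[
2\Delta\,\partial_TF(\Delta,T_*)=\theta+(1-\theta)\Big(1-\frac{T_*}{1-e^{-T_*}}\Big)=0,\qquad F(\Delta,T_*)=\frac{T_*}{2\Delta}=\frac1G .
\]
Therefore $F(a,T)\ge1/G$, which proves \eqref{claim}.
\end{proof}

\begin{remark}
Inequality \eqref{claim} is linear in the rule. So Theorem \ref{thm:ma} also holds for mixtures of moving averages with windows in $[0,\Delta]$. These include every rule with a nonincreasing density on $[0,\Delta]$.
\end{remark}

For an example, let $\Delta$ be one mean service time, so that $G\approx1.342$. Against nine real-time rivals, the limit in Theorem \ref{thm:cd} gives a delayed queue $26\%$ of the market, while a moving average can give at most $13\%$. Against ninety-nine rivals, the figures are $16\%$ and less than $1.4\%$.

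\subsection{Sharpness of the Bounds in the Moving Average Model}

The proof of Theorem \ref{thm:ma} suggests that the extreme case is a train of very short rushes, spaced $T_*$ apart. We now show that the model produces such trains.

\begin{theorem}\label{thm:sharp}
Fix $\Delta>0$ and $\varepsilon>0$. The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] Let queue $1$ use $M_\Delta$ and let the others report in real time. For a suitable $\lambda$, every solution that starts from a large backlog has $R>G-\varepsilon$.
\item[(b)] Let queue $N$ report in real time and let the others use $M_\Delta$. For a suitable $\lambda$, there is a periodic solution with $Ns_N<1/G+\varepsilon$.
\end{enumerate}
\end{theorem}

Both parts reduce to the equation
\begin{equation}\label{LW}
\dot y+y=r\big(1-M_\Delta e^y\big)+f(t),
\end{equation}
where $f$ is continuous. For $f=0$ this is a distributed delay form of the Lasota--Wa\.zewska equation \cite{LW}. If the term $y$ is also removed, it is equivalent to the equation whose explicit periodic solution was found by Nakata \cite{Nakata}. We keep the notation $Y,\eta,\delta$ and the definition of a restart time.

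\begin{lemma}\label{lem:pulse}
Fix $\Delta$ and let $r$ be large. Suppose that $0$ is a restart time and that \eqref{LW} holds for $t\ge0$ with $|f|\le1$. Then there is a next restart time $T$. As $r\to\infty$, uniformly in $f$ and in the history,
\[
T=T_*+o(1),\qquad\int_0^Te^y\,dt=2\Delta+o(1).
\]
On $[0,T]$ we have $-2r\le y\le\log(r\Delta)$ and $|\dot y|\le4r$. The equality $Y=-\eta$ holds at exactly three times in $[0,T]$, and $\dot Y\ne0$ at each of them.
\end{lemma}

\begin{proof}
Let $w=e^y$ and $V(t)=\Delta^{-1}\int_0^tw$. On $[0,\Delta]$ we have
\begin{equation}\label{YV}
\dot Y=1-V-Y+E,\qquad |E|\le\delta+1/r\le\eta .
\end{equation}
In particular $\dot Y(0)\ge1$. Let $t_1$ be the first time in $(0,\Delta]$ at which $Y=-\eta$, and put $t_1=\Delta$ if there is none.

\paragraph{The rush.}
On $[0,t_1]$ we have $\dot w=r\Delta\dot V\dot Y$ and $-Y+E\le2\eta$. Integration gives
\[
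\frac{w-\delta}{r\Delta}\le(1+2\eta)V-\frac{V^2}2\le\frac{(1+2\eta)^2}2 .
\]
So $w\le r\Delta$, and hence $|Y|\le\eta$ on $[0,t_1]$. Returning to \eqref{YV} and integrating again, we obtain
\begin{equation}\label{energy}
|\dot Y-(1-V)|\le2\eta,\qquad\Big|\frac{w-\delta}{r\Delta}-V+\frac{V^2}2\Big|\le2\eta V\qquad\text{on }[0,t_1].
\end{equation}
The function $V$ is increasing. While $V\le\frac12$ we have $\dot Y\ge\frac14$, and while $V\ge\frac32$ we have $\dot Y\le-\frac14$. Each of these stages lasts at most $8\eta$, since $|Y|\le\eta$. Between them, \eqref{energy} gives $\dot V=w/\Delta\ge r/4$. Thus $t_1\le16\eta+4/r<\Delta$. It follows that $w(t_1)=\delta$, and then \eqref{energy} gives $|V(t_1)-2|\le4\eta$.

\paragraph{The lull.}
On $[t_1,\Delta]$, \eqref{YV} shows that $\dot Y<0$ whenever $Y=-\eta$. So $Y<-\eta$ and $V=2+o(1)$ on $(t_1,\Delta]$. Hence $Y(t)=-(1-e^{-t})+o(1)$ there.

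\paragraph{The recovery.}
Let $T$ be the first time after $\Delta$ at which $Y=-\eta$. On $[\Delta,T)$ we have $M_\Delta w\le2+o(1)$, and $M_\Delta w\le\delta$ once $t\ge\Delta+t_1$. Since $t_1=o(1)$, variation of constants gives
\[
1-Y(t)=(2-e^{-\Delta})e^{-(t-\Delta)}+o(1)\qquad\text{on }[\Delta,T).
\]
So $T=\Delta+\log(2-e^{-\Delta})+o(1)=T_*+o(1)$. Then $T-\Delta>t_1$, so $T$ is a restart time and $\dot Y(T)=1+o(1)$. Moreover $V(T)=2+o(1)$. The bounds on $y$ follow from the descriptions of the three stages, and the bound on $\dot y$ then follows from \eqref{LW}.
\end{proof}

\begin{remark}
In applying the lemma, it is enough to know that $|f|\le1$ for as long as $e^y$ has stayed below $2r\Delta$. During that time, $y$ agrees with the solution for $f$ truncated to $[-1,1]$. By repeated use of the lemma, that solution always has $e^y\le r\Delta$. So the level $2r\Delta$ is never reached.
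\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:pulse}, the mean of $e^y$ over each cycle is $G+o(1)$ as $r\to\infty$. We fix $r$ so that this error is much smaller than $\varepsilon$. We then let $n=N-1$ grow, with implied constants depending only on $r$ and $\Delta$.

\paragraph{One moving average.}
Take $\lambda=nr$. Equation \eqref{scalar} is \eqref{LW} with
\[
f=h-ru+rM_\Delta(e^y-nu).
\]
Here $0\le u\le e^y/n$ and $0\le e^y-nu\le e^{2y}/n$. Start at the restart time of Lemma \ref{lem:start}. For large $n$ the remark applies, so Lemma \ref{lem:pulse} describes all later cycles. Thus $ns=\av{e^y}+O(1/n)$, and (a) follows because $R\ge ns$.

\paragraph{Many moving averages.}
For (b) we let queues $1,\dots,n$ take turns. It suffices to find $\lambda$, $T$ and a $T$-periodic function $y$ such that
\begin{equation}\label{wave}
\dot y+y=\ell-M_\Delta(\ell e^y),\qquad\ell(t)=\frac{\lambda}{1+\sum_{i=1}^ne^{y(t+iT/n)}} .
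\end{equation}
To see this, let $q_N$ and $Q$ be the periodic solutions of $\dot q_N=\ell-q_N$ and $\dot Q=\ell e^y-Q$. Put $q_i(t)=Q(t+iT/n)$ for $i\le n$. Then $y=q_N-M_\Delta Q$, since the difference of the two sides is periodic and solves $\dot v=-v$. Both $\ell$ and $q_N$ have period $T/n$. Hence $p_i(t)/p_N(t)=e^{y(t+iT/n)}$ and $\lambda p_N=\ell$, so \eqref{model} holds.

\paragraph{A fixed point.}
Let $\mathcal C$ be the set of triples $(T,\xi,\varphi)$ with the following properties:
\begin{itemize}
\item $T\in[\Delta,2\Delta]$;
\item $\xi:\mathbb R\to[-2r,\log(r\Delta)]$ has period $1$ and Lipschitz constant at most $8r\Delta$;
\item $\varphi:[-\Delta,0]\to[-2r,-\sqrt r]$ has $\varphi(0)=-\sqrt r$ and Lipschitz constant at most $4r$.
\end{itemize}
This set is nonempty, convex and compact in the uniform topology. Given a triple, define
\[
\overline w=\int_0^1e^{\xi},\qquad\lambda=r(1+n\overline w),\qquad\ell(t)=\frac{\lambda}{1+\sum_{i=1}^ne^{\xi(t/T+i/n)}} .
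\]
The sum is $n$ times a Riemann sum of a Lipschitz function, so it equals $n\overline w+O(1)$. Since $\overline w\ge e^{-2r}$, we get $\ell=r+O(1/n)$, uniformly in $t$ and on $\mathcal C$.

With this $\ell$, solve the differential equation in \eqref{wave} from the initial function $\varphi$. It is \eqref{LW} with $f=(\ell-r)-M_\Delta\big((\ell-r)e^y\big)$. For large $n$ the remark applies, and Lemma \ref{lem:pulse} gives the next restart time $\widetilde T$. Put
\[
\widetilde\xi(\sigma)=y(\sigma\widetilde T)\ \ (0\le\sigma\le1),\qquad\widetilde\varphi(\sigma)=y(\widetilde T+\sigma)\ \ (-\Delta\le\sigma\le0).
\]
Since $y(0)=y(\widetilde T)$, the function $\widetilde\xi$ extends with period $1$. The bounds in Lemma \ref{lem:pulse} show that $(\widetilde T,\widetilde\xi,\widetilde\varphi)\in\mathcal C$. This map of $\mathcal C$ into itself is continuous, by continuous dependence of solutions and the transversality of the three crossings. By Schauder's theorem it has a fixed point.

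At a fixed point, $\ell$ has period $T$ and the history of $y$ at time $T$ equals its history at time $0$. So $y$ is $T$-periodic, $y(t)=\xi(t/T)$, and \eqref{wave} holds. Finally,
\[
Ns_N=\frac{N\av\ell}{\lambda}=\frac{N(1+O(1/n))}{1+n\overline w}=\frac1{\overline w}+O(1/n).
\]
Since $\overline w$ is the mean of $e^y$ over a cycle, (b) follows.
\end{proof}

\subsection{The Number of Queues Needed in the Moving Average Model}

Theorem \ref{thm:threshold} shows that a constant delay can pay with three queues. A moving average needs six.

\begin{proposition}
Let queue $1$ use $M_\Delta$ and let the others report in real time. If $N\le5$, then $s=1/N$ for all $\lambda$, all $\Delta$ and every solution. For each $N\ge6$, there are $\lambda$, $\Delta$ and a periodic solution with $s>1/N$.
\end{proposition}

\begin{proof}
The function $\av{uu_\tau}-s^2$ is continuous, even and positive definite in $\tau$. By Bochner's theorem it equals $\int\cos(\omega\tau)\,\nu(d\omega)$ for a finite measure $\nu\ge0$. Thus \eqref{key} reads
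\[
Ns^2+\int\Big(1+n\,\frac{\sin\omega\Delta}{\omega\Delta}\Big)\nu(d\omega)\le s .
\]
We have $(\sin v)/v\ge-1/4$ for all $v>0$. This is clear for $v\le\pi$ and for $v\ge4$, and in between $|\sin v|\le v-\pi\le v/4$. So for $n\le4$ the integral is nonnegative and $s\le1/N$. Theorem \ref{thm:general} gives equality.

For $n\ge5$ we repeat the Hopf argument, with $\widehat K(\zeta)=(1-e^{-\zeta})/\zeta$ in \eqref{char}. Take
\[
\omega=\frac{3\pi}2,\qquad b=\frac{\omega}{n-\omega}>0,\qquad\lambda=N^2b,\qquad\Delta_0=\frac{\omega^2}{nb}.
\]
Since $\widehat K(i\omega)=-(1+i)/\omega$, we have $\chi(i\omega)=0$. The function $\operatorname{Re}\widehat K(iv)=(\sin v)/v$ has derivative $\omega^{-2}$ at $v=\omega$, so \eqref{trans} holds. It exceeds $-1/\omega$ at $v=j\omega$ for $j=0$ and for $|j|\ge2$, so these multiples do not give roots. We obtain a nonconstant periodic solution, and Lemma \ref{lem:red} and Theorem \ref{thm:general} apply.
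\end{proof}

\section{Conclusion and Future Research}\label{sec:end}

In the fluid model, the oscillations caused by old information move customers from real-time queues to a single stale rival. A provider that cares only about market share may therefore have no reason to remove them. The two announcements of \cite{PRW} differ greatly in how far this can go. A constant delay can bring one queue almost half of a market of any size $N\ge3$. A moving average brings it at most $G<2$ times a real-time rival's share. A regulator who permits only moving averages with windows up to $\Delta$ guarantees every provider a share of $1/(GN)$, at every load and without having to prevent oscillations.

Several questions remain. We have analyzed deviations from real-time reporting, but we have not found the equilibria of the game in which all queues choose their rules. We do not know whether the periodic solutions in Theorem \ref{thm:sharp}(b) are stable. For fixed $N$ and $\lambda\to\infty$, we do not know whether any rule supported in $[0,\Delta]$ can beat the limit in Theorem \ref{thm:cd}. Finally, the fluid model omits the random fluctuations that matter in small systems such as those of \cite{SDS}. It would be useful to know how large a stochastic system must be before the effect described here dominates.

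\begin{thebibliography}{99}

\bibitem{AP} K. Abe and T. Phung-Duc. Load balancing in parallel infinite-server queues with action delay via phase representation. arXiv:2607.27976, 2026.

\bibitem{CK} H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. \emph{Journal of the American Mathematical Society}, 20:99--148, 2007.

\bibitem{DPR} P. Doldo, J. Pender and R. Rand. Breaking the symmetry in queues with delayed information. arXiv:2004.06640, 2020.

\bibitem{DYY} J. Dong, E. Yom-Tov and G. B. Yom-Tov. The impact of delay announcements on hospital network coordination and waiting times. \emph{Management Science}, 65:1969--1994, 2019.

\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{Hassin} R. Hassin. On the advantage of being the first server. \emph{Management Science}, 42:618--623, 1996.

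\bibitem{LTT} E. Liz, V. Tkachenko and S. Trofimchuk. Yorke and Wright 3/2-stability theorems from a unified point of view. arXiv:math/0210453, 2002.

\bibitem{Mitz} M. Mitzenmacher. How useful is old information? \emph{IEEE Transactions on Parallel and Distributed Systems}, 11:6--20, 2000.

\bibitem{Nakata} Y. Nakata. An explicit periodic solution of a delay differential equation. \emph{Journal of Dynamics and Differential Equations}, 32:163--179, 2020.

\bibitem{NP} S. Novitzky and J. Pender. Queues with delayed information: a probabilistic perspective. Working paper, Cornell University, 2020.

\bibitem{NPRW1} S. Novitzky, J. Pender, R. H. Rand and E. Wesson. Nonlinear dynamics in queueing theory: determining the size of oscillations in queues with delay. \emph{SIAM Journal on Applied Dynamical Systems}, 18:279--311, 2019.

\bibitem{NPRW2} S. Novitzky, J. Pender, R. H. Rand and E. Wesson. Limiting the oscillations in queues with delayed information through a novel type of delay announcement. \emph{Queueing Systems}, 95:281--330, 2020.

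\bibitem{PRW} J. Pender, R. H. Rand and E. Wesson. Managing information in queues: the impact of giving delayed information to customers. arXiv:1610.01972, 2016. See also: Queues with choice via delay differential equations. \emph{International Journal of Bifurcation and Chaos}, 27:1730016, 2017.

\bibitem{PRW2} J. Pender, R. Rand and E. Wesson. A stochastic analysis of queues with customer choice and delayed information. \emph{Mathematics of Operations Research}, 45:1104--1126, 2020.

\bibitem{Popov} V. M. Popov. Absolute stability of nonlinear systems of automatic control. \emph{Automation and Remote Control}, 22:857--875, 1962.

\bibitem{SDS} S. P. Singh, M. Delasay and A. Scheller-Wolf. Real-time delay announcement under competition. \emph{Production and Operations Management}, 32:863--881, 2023.

\bibitem{LW} M. Wa\.zewska-Czy\.zewska and A. Lasota. Mathematical problems of the dynamics of a system of red blood cells (in Polish). \emph{Matematyka Stosowana}, 6:23--40, 1976.

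\end{thebibliography}
\end{document}
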